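\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}

\title{A Short Proof that Gradient Descent Overfits\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schliserman, Sherman and Koren proved that $T$ iterations of gradient descent (GD) with step size $\eta$ on $n$ examples can have excess population risk $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$, for a convex, Lipschitz and differentiable loss in dimension $O(nT+n^2)$. We give a short, self-contained proof. We first prescribe the path of the algorithm on every sample and then read the loss off these paths, so that verifying the dynamics takes a few lines and no case analysis. The proof works in dimension $O(n+T)$ and for every training sample. The same lemmas prove their companion theorem, on the empirical risk of one-pass stochastic gradient descent (SGD), in dimension $O(n\log n)$.
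\end{abstract}

\section{Introduction}

When a model has many parameters, its test error can depend on the algorithm that trained it. Stochastic convex optimization (SCO) is a basic setting in which this can be proved. There, SGD learns from a number of examples that does not depend on the dimension $d$. An empirical risk minimizer (ERM), on the other hand, may need $\Omega(\log d)$ examples \citep{shalev2010}, and in fact $\Omega(d)$ \citep{feldman2016}.

It took longer to show that a natural algorithm finds such bad minimizers. \citet{amir2021} showed that full-batch GD does, in dimension exponential in the sample size $n$. \citet{ssk} reduced the dimension to $O(n^2)$ for the usual tuning of GD, and did so with a differentiable loss. They made a similar improvement to the theorem of \citet{koren2022} that one-pass SGD can have large empirical risk. For losses that need not be differentiable everywhere, the dimension was later lowered to $O(n)$ for GD \citep{livni2024} and to $O(n\log n)$ for SGD \citep{vansover2025}.

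Much of the effort in these proofs goes into following the algorithm through a nonsmooth function. In this paper we reprove the two theorems of \citet{ssk} by an argument in which that step is almost immediate.

\subsection{Our contributions}

\begin{enumerate}[label=(\roman*)]
\item We prove the lower bound of \citet{ssk} for GD at full strength (Theorem~\ref{thm:gd}). One convex, $1$-Lipschitz, differentiable loss serves for projected and unprojected GD and for all suffix averages. The dimension drops from $O(nT+n^2)$ to $O(n+T)$, and the probability rises from $1/6$ to $1$.
\item We derive their lower bound for SGD from the same lemmas, in dimension $O(n\log n)$ (Theorem~\ref{thm:sgd}).
\end{enumerate}
The main contribution is the proof, which invokes no result from the papers above.

\subsection{Main ideas and techniques}

Three things must happen for GD to overfit. The iterate must record the sample. It must then travel toward a point that depends on the sample. Finally, the loss at that point must be small on the training examples and large on fresh ones.

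\citet{ssk} use an encoder with $n^2$ slots, a decoder, a term that passes a direction from one subspace to the next, and $T-1$ combined copies of Feldman's function. These terms work at different scales, and the active piece of each is identified by case analysis, with separate lemmas for the first four steps. The simplest later argument that we know is that of \citet{livni2024}. It analyzes a block version of Nemirovski's function under a subgradient oracle that may look at the whole sample. It then removes this oracle by a reduction that uses hashing and a convex interpolation lemma.

We replace these components by two devices. The first is a single maximum of affine functions that both reads the record and moves the iterate. Each affine function is a sum of two parts, and \emph{the intended function maximizes each part separately}. There are therefore no scales to balance, and no need for an auxiliary oracle. The second is to charge an example $z$ the \emph{distance to the convex hull of all points at which $z$ can ever be used}. By definition, this charge does not disturb the algorithm.

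Several ingredients come from earlier work. The use of a code is due to \citet{feldman2016}. From \citet{ssk} we take the ideas of making one step in each of $T$ orthogonal blocks, of reading the sample from the iterate with a maximum of affine functions, and of smoothing at the end. \citet{livni2024} uses nonnegative codewords, records the sample and the time with a quadratic, and interpolates through all possible trajectories; our maximum can be viewed as an explicit interpolant of this kind. \citet{burla2026} take instances to be indices, label codewords by sets of indices, and link a message component to a code component. Letting SGD wait for a constant fraction of its pass before it moves is an idea of \citet{vansover2025}.

\subsection{Additional related work}

\paragraph{Stability of gradient methods.}
\citet{bassily2020} bound the excess risk of averaged GD by $O(\eta\sqrt T+1/(\eta T)+\eta T/n)$. The first term disappears when the gradient is $O(1/\eta)$-Lipschitz with a small enough constant \citep{hardt2016}. Differentiability in the theorems below is thus a qualitative property, as it is in \citet{ssk}.

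\paragraph{Sample complexity of ERMs and of GD.}
\citet{carmon2024} show that $\widetilde O(d/\epsilon+1/\epsilon^2)$ examples suffice for every ERM. \citet{livni2024} obtains the $\eta\sqrt T$ lower bound in dimension $O(n+T^{1/3})$, and also treats $d<n$; we do not recover these refinements. As stated there, the loss may depend on the length of the suffix and is not required to be differentiable everywhere. \citet{burla2026} construct problems in linear dimension on which all ERMs fail, and prove a different lower bound for GD, of order $\min\{\sqrt{\eta T/n^{3/2}},1\}$, when $\eta T>\sqrt n$.

\section{Problem setup and main results}

A problem consists of a distribution $\D$ on a set $Z$ and a loss $f:\R^d\times Z\to\R$ that is convex in its first argument. For a sample $S=(z_1,\dots,z_n)\sim\D^n$, the population and empirical risks are
\[
F(w)=\E_{z\sim\D}f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^nf(w,z_i).
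\]
The domain $W$ is either $\R^d$ or the Euclidean unit ball $\B^d$. We write $w_*$ and $\widehat w_*$ for minimizers of $F$ and $\widehat F$ over $W$; they exist in all our constructions. Inequalities between vectors are entrywise, and $e_j$ is the $j$th standard basis vector.

\paragraph{Optimization algorithms.}
The \emph{batch} at time $t\in[T]$ is the whole sample for GD. For one-pass SGD, where $T=n$, it is the single example $z_t$. Let $\avg_t$ denote the average over the examples $z$ of this batch, counted with multiplicity. Both algorithms compute
\begin{equation}\label{eq:alg}
w_1=0,\qquad w_{t+1}=\Pi_W\big[w_t-\eta\avg_t\nabla f(w_t,z)\big]\quad(1\le t<T),
\end{equation}
where $\Pi_W$ is the Euclidean projection. They return a suffix average $w_{T,m}=\frac1m\sum_{t=T-m+1}^Tw_t$ with $m\in[T]$.

\paragraph{Main results.}
When $\eta=0$ we read $1/(\eta T)$ as $+\infty$.

\begin{theorem}\label{thm:gd}
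Let $n\ge1$, $T\ge28$, $0\le\eta\le1/\sqrt T$ and $d\ge514n+64T$. There are a distribution $\D$ on a finite set and a convex, $1$-Lipschitz, $C^\infty$ loss on $\R^d$ with the following property. For every sample, for both choices of $W$ and for all $m\in[T]$, GD satisfies
\[
F(w_{T,m})-F(w_*)\ge\frac1{288}\min\Big\{\eta\sqrt T+\frac1{\eta T},\,1\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sgd}
Let $T=n\ge152$, $0\le\eta\le1/\sqrt T$ and $d\ge80n\log_2n$. There are a distribution $\D$ on a finite set and a convex, $1$-Lipschitz, $C^\infty$ loss on $\R^d$ with the following property. With probability at least $1/2$ over the sample, for both choices of $W$ and for all $m\in[T]$, one-pass SGD satisfies
\[
\widehat F(w_{T,m})-\widehat F(\widehat w_*)\ge\frac1{2304}\min\Big\{\eta\sqrt T+\frac1{\eta T},\,1\Big\}.
\]
\end{theorem}

\paragraph{Discussion.}
Theorem~1 of \citet{ssk} asserts the first bound, up to a constant and with probability $1/6$, for $T>3200^2$, $\eta\le1/(5\sqrt T)$ and $d=178nT+2n^2+\max\{1,25\eta^2T^2\}$. It follows from Theorem~\ref{thm:gd}, since $514n+64T\le178nT$ whenever $T\ge5$. Their Theorem~2 asserts the second bound, up to a constant, for $n>2048$, $\eta\le1/(5\sqrt n)$ and a dimension larger than $712n\log n+2n^2$. It follows from Theorem~\ref{thm:sgd}. For $T=n$ and $\eta=1/\sqrt n$, Theorem~\ref{thm:gd} gives constant excess risk in dimension $O(n)$, which matches \citet{livni2024}.

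\section{Overview of constructions and proof ideas}

We write $w=(x,y)$. The component $x$ records the data, and the component $y$ overfits. This section is motivation only.

\subsection{Recording the sample}

Give each instance $z$ a vector $a_z$, and run GD on the mean estimation loss $\frac12\|x\|^2-\ip{a_z}{x}$. The iterates approach the sample mean geometrically. If the $a_z$ are equal multiples of distinct basis vectors, then the sum of the entries of $x_t$ reveals the time $t$, and for $t\ge2$ its support is the set $A$ of instances in the sample.

\subsection{Steering the iterates}

Only finitely many points $\xi$ ever occur as iterates. We may therefore replace $\frac12\|x\|^2$ by the maximum of its tangent planes at these points, and the algorithm will not notice. Now add a term $-\ip{u(\xi)}{y}$ to the plane at $\xi$, where $u(\xi)\ge0$ is the direction in which we want $y$ to move next. As long as $y\ge0$, this can only lower a plane. It leaves the value of the current plane unchanged if the next move is orthogonal to the earlier ones. So the current plane stays on top, and $y$ makes the move that we asked for.

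\subsection{Charging the unseen examples}

We ask $y$ to write down a codeword $v_A$, one block per step. An instance $z\notin A$ is used only in runs that write other codewords. All those runs lie in a half-space at distance $\Omega(\eta\sqrt T)$ from the output, so the output is that far from their convex hull. With $2n$ instances, at least half of them lie outside $A$.

\subsection{Adjustments for SGD}

For SGD we let $A$ consist of the first $n/8$ examples, and start writing only after they have been seen. If the sample has no repetitions, a member of $A$ is never used while $v_A$ is being written. This time it is the members of $A$ that are charged, and the empirical risk is large.

\section{Overfitting of GD: Proof of Theorem~\ref{thm:gd}}\label{sec:gd}

Here we prove the $\Omega(\eta\sqrt T)$ bound, for a loss that is affine near every point where its gradient is taken. Appendices~\ref{app:smooth} and~\ref{app:opt} supply the smoothing and the $1/(\eta T)$ term. In this section and the next, $0<\eta\le1/\sqrt T$ and $\gamma=\eta/3$.

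\paragraph{Full construction.}
We begin with a code.

\begin{lemma}\label{lem:code}
Let $M\ge2$ and $T\ge1$. For some $D\le64T+256\log_2M$, there are a partition of the coordinates of $\R^D$ into $T$ blocks and $M$ nonnegative vectors in $\R^D$, called codewords, such that every block of every codeword has norm $1$, and any two different codewords have inner product at most $T/4$.
\end{lemma}

\begin{proof}
Let $b=\lceil4\log_2(M)/T\rceil$ and $L=bT$. Draw $M$ independent uniform words from $[64]^L$. By a union bound over sets of positions, two given words agree in at least $L/4$ positions with probability at most $2^L64^{-L/4}=2^{-L/2}\le M^{-2}$. There are fewer than $M^2$ pairs, so for some outcome no pair agrees that often. Replace each letter $j$ by $e_j/\sqrt b\in\R^{64}$, and let each block consist of $b$ consecutive letters. Then $D=64L$, blocks have norm $1$, and inner products are at most $L/(4b)=T/4$.
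\end{proof}

For a codeword $v$, let $v^{(t)}\in\R^D$ agree with $v$ on block $t$ and vanish elsewhere. The vectors $v^{(1)},\dots,v^{(T)}$ are orthonormal and sum to $v$, so $\|v\|=\sqrt T$.

Next we describe the paths that the algorithm is to follow. The definition applies to both GD and SGD.

\begin{definition}\label{def:plan}
Let $Z$ be finite. A \emph{plan} consists of a nonempty set of samples $\cS\subseteq Z^n$, a \emph{tag} $a_z\in\R^r$ with $\|a_z\|\le\gamma$ for each $z\in Z$, and \emph{moves} $u_1(S),\dots,u_T(S)\in\R^D$ for each $S\in\cS$. The \emph{path} of $S$ is the sequence $w_t(S)=(x_t(S),y_t(S))$, $t\in[T]$, given by
\begin{equation}\label{eq:path}
(x_1,y_1)=0,\qquad x_{t+1}=(1-\gamma)x_t+\gamma\avg_ta_z,\qquad y_{t+1}=y_t+\gamma u_t.
\end{equation}
We require two properties.
\begin{enumerate}[label=(P\arabic*)]
\item For each $S$, the moves are nonnegative, pairwise orthogonal and of norm at most $1$, and $u_1=0$.
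\item There is a function $u$ on $X=\{x_t(S):S\in\cS,\ t\in[T]\}$ with $u_t(S)=u(x_t(S))$ for all $S$ and $t$.
\end{enumerate}
\end{definition}

By \eqref{eq:path} and (P1), every path satisfies
\begin{equation}\label{eq:facts}
\|x_t\|\le\gamma,\qquad y_t\ge0,\qquad\ip{u_t}{y_t}=0,\qquad\|w_t\|\le\gamma\sqrt T<1.
\end{equation}
Given a plan, let
\[
K_z=\conv\Big(\{0\}\cup\{w_t(S):S\in\cS,\ t\in[T],\ z\text{ is in the batch of $S$ at time }t\}\Big).
\]
The \emph{loss of the plan} is $f=\frac13(\ell_1+\ell_2+\ell_3)$, where for $w=(x,y)\in\R^r\times\R^D$,
\begin{align*}
\ell_1(w,z)&=-\ip{a_z}{x},\\
\ell_2(w)&=\max_{\xi\in X}\Big\{\ip{\xi}{x}-\tfrac12\|\xi\|^2-\ip{u(\xi)}{y}\Big\},\\
\ell_3(w,z)&=\max\{0,\ \dist(w,K_z)-\gamma^2\}.
\end{align*}

\begin{lemma}\label{lem:basic}
For every plan and every $z$, the function $f(\cdot,z)$ is convex and $1$-Lipschitz, vanishes at $0$, and tends to $+\infty$ as $\|w\|\to\infty$. Moreover,
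\begin{equation}\label{eq:lower}
3f(w,z)\ge\dist(w,K_z)-\gamma/\sqrt T\qquad\text{whenever }\|x\|\le\gamma.
\end{equation}
\end{lemma}

\begin{proof}
The three terms are convex, with Lipschitz constants at most $\gamma$, $\gamma+1$ and $1$, whose sum is at most $3$. Since $0\in X$ and $u(0)=0$, we have $\ell_2\ge0$ and $\ell_2(0)=0$. Since $0\in K_z$, it follows that $f(0,z)=0$. The remaining claims follow from $3f(w,z)\ge\dist(w,K_z)-\gamma\|x\|-\gamma^2$, because $K_z$ is bounded and $2\gamma\le1/\sqrt T$.
\end{proof}

\emph{The plan for GD.} Let $\D$ be uniform on $Z=[2n]$, and let $\cS=Z^n$. Lemma~\ref{lem:code} with $M=2^{2n}$ gives a codeword $v_A$ for each $A\subseteq Z$. With $A(S)=\{z_1,\dots,z_n\}$, put
\[
a_z=\gamma e_z\in\R^{2n},\qquad u_1(S)=0,\qquad u_t(S)=v_{A(S)}^{(t)}\quad(t\ge2).
\]
Property (P1) is clear. For (P2), solving \eqref{eq:path} gives
\[
x_t(S)=\gamma\big(1-(1-\gamma)^{t-1}\big)\cdot\frac1n\sum_{i=1}^ne_{z_i}.
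\]
The sum of the entries of this vector determines $t$, and for $t\ge2$ its support is $A(S)$. Hence it determines $u_t(S)$. The dimension is $2n+D\le514n+64T$.

\begin{theorem}\label{thm:gd0}
Let $T\ge28$, and let $f$ be the loss of this plan. For every sample, both choices of $W$ and all $m\in[T]$, GD satisfies $F(w_{T,m})\ge\eta\sqrt T/144$.
\end{theorem}

\paragraph{Algorithm's dynamics.}
The following lemma is the entire analysis of the algorithm.

\begin{lemma}\label{lem:dyn}
Fix any plan and $S\in\cS$. If $w_t(S)\in K_z$, then $f(\cdot,z)$ is affine in a neighborhood of $w_t(S)$, with gradient $\frac13(x_t-a_z,\,-u_t)$. Consequently, for both choices of $W$, the iterates \eqref{eq:alg} on $S$ are $w_1(S),\dots,w_T(S)$.
\end{lemma}

\begin{proof}
At $(x_t,y_t)$, the affine function indexed by $\xi$ in $\ell_2$ takes the value
\[
\tfrac12\|x_t\|^2-\tfrac12\|x_t-\xi\|^2-\ip{u(\xi)}{y_t}.
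\]
Both subtracted terms are nonnegative, since $u(\xi)\ge0$ and $y_t\ge0$. Both vanish for $\xi=x_t$, by (P2) and \eqref{eq:facts}. The first is positive for every other $\xi$. So $\xi=x_t$ is the unique maximizer in the finite set $X$, and $\ell_2$ is affine near $w_t(S)$ with gradient $(x_t,-u_t)$. The term $\ell_1$ is linear with gradient $(-a_z,0)$, and $\ell_3(\cdot,z)$ vanishes in a neighborhood of $K_z$. This proves the first claim.

By the definition of $K_z$, that claim applies to every $z$ in the batch at time $t$. A step of size $\eta=3\gamma$ from $w_t(S)$ therefore leads to $w_{t+1}(S)$, by \eqref{eq:path}. This point lies in $\B^d$ by \eqref{eq:facts}, so the projection does not move it.
\end{proof}

\paragraph{Proof of lower bound.}
It remains to separate the output from $K_z$ for each unseen $z$.

\begin{proof}[Proof of Theorem~\ref{thm:gd0}]
Fix $S$, let $A=A(S)$, and write $w_{T,m}=(\bar x,\bar y)$. By Lemma~\ref{lem:dyn}, GD follows the path of $S$. So $\|\bar x\|\le\gamma$, and $\ip{v_A}{y_t}\ge\gamma(t-2)$ for all $t$. The mean of $t$ over any suffix of $[T]$ is at least $(T+1)/2$, and hence
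\[
\ip{v_A}{\bar y}\ge\gamma(T-3)/2.
\]
Let $z\notin A$. Every sample $S'$ that contains $z$ has $A(S')\ne A$. Since $0\le y_t(S')\le\gamma v_{A(S')}$ and $v_A\ge0$, we get $\ip{v_A}{y_t(S')}\le\gamma T/4$ for all $t$. Thus $K_z$ lies in the half-space $\{(x,y):\ip{v_A}{y}\le\gamma T/4\}$. As $\|v_A\|=\sqrt T$,
\[
\dist(w_{T,m},K_z)\ge\frac\gamma{\sqrt T}\Big(\frac{T-3}2-\frac T4\Big)=\frac\gamma{\sqrt T}\cdot\frac{T-6}4.
\]
At least half of $Z$ lies outside $A$. Averaging \eqref{eq:lower} over $z$ and using $T\ge28$ gives
\[
F(w_{T,m})\ge\frac\gamma{3\sqrt T}\Big(\frac{T-6}8-1\Big)\ge\frac{\gamma\sqrt T}{48}=\frac{\eta\sqrt T}{144}.\qedhere
\]
\end{proof}

\section{Underfitting of SGD: Proof of Theorem~\ref{thm:sgd}}\label{sec:sgd}

Lemmas~\ref{lem:basic} and~\ref{lem:dyn} hold for every plan, so only the plan has to change. Let $T=n\ge152$ and $k=\lceil n/8\rceil$.

\paragraph{Full construction.}
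Let $\D$ be uniform on $Z=[n^2]$, and let $\cS$ be the set of samples without repetitions. Then $\Pr(S\in\cS)\ge1-\binom n2/n^2\ge1/2$. Lemma~\ref{lem:code} with $M=\binom{n^2}k\le n^{2k}$ gives a codeword $v_A$ for each $k$-element set $A\subseteq Z$. With $A(S)=\{z_1,\dots,z_k\}$, put
\[
u_t(S)=0\quad(t\le k),\qquad u_t(S)=v_{A(S)}^{(t)}\quad(t>k).
\]
Property (P1) is again clear. With the tags $a_z=\gamma e_z$ we would have
\[
x_t(S)=\gamma^2\sum_{i<t}(1-\gamma)^{t-1-i}e_{z_i}.
\]
The positions of the nonzero entries, from the smallest entry to the largest, are $z_1,\dots,z_{t-1}$. So $x_t(S)$ determines $t$, and it determines $A(S)$ when $t>k$. This is (P2).

To save dimensions, choose a unit vector $\theta$ that is orthogonal to none of the finitely many nonzero differences of points of $X$, and use the scalar tags $a_z=\gamma\ip{\theta}{e_z}$ instead. By linearity of \eqref{eq:path}, this replaces each $x_t(S)$ by $\ip{\theta}{x_t(S)}$. Distinct points remain distinct, so (P2) still holds. The resulting plan has dimension
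\[
1+D\le1+64n+(64n+512)\log_2n\le80n\log_2n.
\]

\begin{theorem}\label{thm:sgd0}
Let $f$ be the loss of this plan. For every $S\in\cS$, both choices of $W$ and all $m\in[n]$, SGD satisfies $\widehat F(w_{n,m})\ge\eta\sqrt n/1152$.
\end{theorem}

\paragraph{Algorithm's dynamics.}
Fix $S\in\cS$, let $A=A(S)$, and write $w_{n,m}=(\bar x,\bar y)$. By Lemma~\ref{lem:dyn}, SGD follows the path of $S$. So $\|\bar x\|\le\gamma$, and $\ip{v_A}{y_t}\ge\gamma(t-1-k)$ for all $t$. Averaging over the suffix gives
\begin{equation}\label{eq:sgd}
\ip{v_A}{\bar y}\ge\gamma\Big(\frac{n-1}2-k\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd0}]
Let $z\in A$, and suppose that $z$ is the $t$th example of some $S'\in\cS$. If $t\le k$, then $y_t(S')=0$. If $t>k$, then $z\notin A(S')$ because $S'$ has no repetitions. In that case $A(S')\ne A$, and $0\le y_t(S')\le\gamma v_{A(S')}$. In both cases $\ip{v_A}{y_t(S')}\le\gamma T/4$, so $K_z$ lies in the half-space $\{(x,y):\ip{v_A}{y}\le\gamma n/4\}$. By \eqref{eq:sgd} and $k\le n/8+1$,
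\[
\dist(w_{n,m},K_z)\ge\frac\gamma{\sqrt n}\Big(\frac{n-1}2-k-\frac n4\Big)\ge\frac\gamma{\sqrt n}\cdot\frac{n-12}8.
\]
At least an eighth of the examples in $S$ belong to $A$. Averaging \eqref{eq:lower} over the sample and using $n\ge152$ gives
\[
\widehat F(w_{n,m})\ge\frac\gamma{3\sqrt n}\Big(\frac{n-12}{64}-1\Big)\ge\frac{\gamma\sqrt n}{384}=\frac{\eta\sqrt n}{1152}.\qedhere
\]
\end{proof}

\appendix

\section{Differentiability and Proofs of Theorems~\ref{thm:gd} and~\ref{thm:sgd}}\label{app:smooth}

\begin{lemma}\label{lem:smooth}
Let $f$ be the loss of a plan. There is a convex, $1$-Lipschitz, $C^\infty$ loss $\tilde f\ge f$ such that $\tilde f(0,z)=0$ for all $z$, and the algorithm has the same iterates under $\tilde f$ as under $f$ for every $S\in\cS$.
\end{lemma}

\begin{proof}
There are finitely many pairs $(w_t(S),z)$ with $w_t(S)\in K_z$. They include every pair $(0,z)$ and every pair at which the algorithm takes a gradient. By Lemma~\ref{lem:dyn}, there is a $\rho>0$ such that, for each of these pairs, $f(\cdot,z)$ is affine within distance $2\rho$ of $w_t(S)$.

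Let $\zeta$ be a random vector with mean zero and a $C^\infty$ density supported in the ball of radius $\rho$ about the origin. Set $\tilde f(w,z)=\E f(w+\zeta,z)$. This function is $C^\infty$, convex and $1$-Lipschitz, and $\tilde f\ge f$ by Jensen's inequality. Averaging preserves affine functions, so for each of the pairs above, $\tilde f(\cdot,z)=f(\cdot,z)$ within distance $\rho$ of $w_t(S)$. The values at $0$ and the gradients seen by the algorithm are therefore unchanged.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gd} and~\ref{thm:sgd}]
Adding coordinates that the loss ignores changes neither the risks of the iterates nor the minimal risks. So it suffices to work in dimension at most $d$. Let $\alpha=\eta\sqrt T$ and $\beta=\min\{1,1/(\eta T)\}$. The minimum in the two theorems is at most $2\max\{\alpha,\beta\}$. If $\beta>\alpha$, both theorems follow from Lemma~\ref{lem:opt} below.

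Otherwise $\alpha\ge\beta$, and in particular $\eta>0$. Apply Lemma~\ref{lem:smooth} to the plan of Section~\ref{sec:gd} for GD, and to the plan of Section~\ref{sec:sgd} for SGD. Since $\tilde f\ge f$, Lemma~\ref{lem:basic} shows that both risks of $\tilde f$ attain their minima over $W$. These minima are at most $0$, because $\tilde f(0,z)=0$. By Theorem~\ref{thm:gd0} and $\tilde f\ge f$, the output of GD has population risk at least $\alpha/144$ for every sample. By Theorem~\ref{thm:sgd0} and $\tilde f\ge f$, the output of SGD has empirical risk at least $\alpha/1152$ whenever $S\in\cS$, an event of probability at least $1/2$.
\end{proof}

\section{Lower bound of \texorpdfstring{$\Omega(\min\{1,1/(\eta T)\})$}{min(1, 1/(eta T))}}\label{app:opt}

This term is the usual optimization error. One dimension is enough for it, as \citet{livni2024} also notes.

\begin{lemma}\label{lem:opt}
Let $\eta\ge0$, $\beta=\min\{1,1/(\eta T)\}$, and $f(w,z)=\frac\beta2\sqrt{1+(w-1)^2}$ for $w\in\R$. This loss is convex, $1$-Lipschitz and $C^\infty$. For both algorithms and both choices of $W$, every suffix average has excess population risk and excess empirical risk at least $\beta/18$.
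\end{lemma}

\begin{proof}
The loss does not depend on $z$ and is minimized at $1\in W$. It is convex and $C^\infty$, and its derivative is at most $\beta/2$ in absolute value. Hence $|w_t|\le\eta T\beta/2\le1/2$ for all $t$, and the same holds for every suffix average. The excess risk is thus at least $\frac\beta2(\sqrt{5/4}-1)\ge\beta/18$.
\end{proof}

\end{document}
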